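# Smooth Transformers with Small Weights Take One Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard-attention theories of transformers cannot account for Majority, while the $\mathsf{TC}^0$ theory yields only conditional hardness for tasks such as reachability. We identify a class between them. We study constant-depth softmax transformers in real arithmetic, with analytic activations such as GELU, whose width, weights and inverse LayerNorm constant are polylogarithmic in the input length.

We prove that every such transformer is an average of hard-attention transformers of polylogarithmic width with the same number of attention layers. This holds on every input, up to a polylogarithmic scaling factor and any inverse-polynomial error. With nonuniform parameters, polynomial padding and inverse-polynomial margin, these transformers solve exactly the tasks in $\mathsf{MAJ}\circ\mathsf{AC}^0$: one majority vote over constant-depth circuits. Allowing $r$ feed-forward sublayers of polynomial gain gives exactly $r$ further levels of majority gates. An activation with a kink, such as ReLU, gives all of $\mathsf{TC}^0$.

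For the smooth model at this margin, reachability and unbounded Dyck are unconditionally hard, and every solvable Boolean function is learnable from uniform examples in quasi-polynomial time. Combined with a recent preprint proving the asymptotic Gotsman–Linial conjecture, our result also bounds average sensitivity by $\sqrt n\,\mathrm{polylog}\,n$.

## 1 Introduction

Altabaa, Schnabel and Tomlinson (2026) compared seven theories of transformers against experiments and found none adequate. Their trained models learned both Majority and Index, but failed on Parity and reachability. Theories based on hard attention wrongly rule out Majority. C-RASP (Yang and Chiang, 2024) wrongly rules out Index. The $\mathsf{TC}^0$ and MPC theories allow both, but they also allow every other task in the suite except reachability, whose hardness rests on conjectures. The authors ask for a theory with soft and content-dependent attention, bounded local computation, upper and lower bounds, and an account of learnability.

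There is an apparent obstacle. Attention supplies AND and OR gates through retrieval, and majority gates through averaging. Composing these gates gives $\mathsf{TC}^0$. Any theory that has both mechanisms therefore seems to inherit that class, together with our inability to prove lower bounds against it.

We show that the composition step fails for smooth transformers with small weights, a class that includes the GELU architecture of those experiments. Such a model can carry a difference of size $1/n$ through all of its layers and report its sign at the end. It cannot use that sign as a bit along the way. At inverse-polynomial margin, it gets one majority vote, however large its constant depth.

The reason is a structural theorem: the real-valued output of the model is, to very high accuracy, a rescaled expectation of a random hard-attention transformer. Hard attention accounts for all of the internal computation, and the soft part is a single outer average. With polynomial padding the converse also holds, so the resulting theory is exact. Its class has known lower bounds and a known learning algorithm, which now apply to multi-layer softmax transformers, both causal and bidirectional.

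## 2 Smooth Transformers & Voting Circuits

**Transformers.** The input is $x\in\Sigma^n$, where $2\le|\Sigma|\le n^{O(1)}$. A transformer adds a positional vector to each token embedding and applies $L$ blocks. Each block has multi-head softmax attention and a feed-forward sublayer, possibly gated, with residual connections. LayerNorm or RMSNorm may be used, with a constant $\epsilon_{\rm LN}>0$ under the square root. A linear readout at the last position gives $f(x)\in\mathbb R$. Arithmetic is exact.

Any attention mask is allowed. The logit from position $i$ to position $j$ is affine in each of the query and the key, with coefficients that may depend on $(i,j)$. An additive bias $b_{ij}$ may be included, and a vector depending on $(i,j)$ may be added to the value. This covers all nine positional encodings tested by Altabaa et al.

**Smoothness and scale.** A transformer is *smooth* if its activation $\sigma$ extends holomorphically to the strip $|\mathrm{Im}\,z|<1$ and satisfies $|\sigma(z)|=O(1+|z|)$ there. GELU, SiLU, tanh and the sigmoid qualify. Our constants may depend on $\sigma$.

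The *scale* is an integer $B\ge2$ that bounds:

- all dimensions and the number of heads;
- $1/\epsilon_{\rm LN}$;
- the absolute value of every parameter, positional coefficient and hidden coordinate.

The biases $b_{ij}$ are exempt. At constant depth, bounds on the other quantities imply a polynomially related bound on the hidden coordinates. Thus one fixed model with bounded positional vectors has scale $O(1)$ at all lengths. Multiplying its logits by $\log n$ keeps the scale polylogarithmic.

**Families and margins.** A *polylog family* has one transformer for each $n$, with constant depth and scale $(\log n)^{O(1)}$. The input may be followed by $n^{O(1)}$ blank padding tokens. Transformers and circuits are nonuniform throughout. A task with labels $y(x)\in\{\pm1\}$ is solved with *margin* $\gamma$ if $y(x)f(x)\ge\gamma$ on every valid input. Margin $n^{-O(1)}$ is what a readout with $O(\log n)$ fractional bits can resolve.

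A *sharp sublayer* is a feed-forward sublayer whose activation is replaced by an arbitrary $n^{O(1)}$-Lipschitz function, such as a steep ramp. All scale bounds remain in force.

**Hard attention.** In a *hard-attention transformer*, each position holds a string of signs, initially determined by its index and token. A head scores each permitted position by a bilinear form in the two strings plus a bias, with coefficients that may depend on both indices. It reads the string at the leftmost maximizer. An arbitrary position-dependent map then updates each string. This follows the generalized model of Hao, Angluin and Frank (2022).

**Voting circuits.** Circuits read the literals $[x_i=a]$ and have unbounded fan-in. Let $\mathsf V_r$ be the tasks computed by polynomial-size, constant-depth circuits of AND, OR, NOT and majority gates in which the output is a majority gate and each path contains at most $r$ other majority gates. Then
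$$\mathsf V_0=\mathsf{MAJ}\circ\mathsf{AC}^0,\qquad \bigcup_r\mathsf V_r=\mathsf{TC}^0 .$$
This is a version of the majority-depth hierarchy of Maciel and Thérien (1998).

### 2.1 Additional Related Work

**Circuit characterizations.** Hard attention lies in $\mathsf{AC}^0$ (Hao et al., 2022), and log-precision softmax attention lies in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023). With padding, known exact characterizations give $\mathsf{AC}^0$ at constant precision and $\mathsf{TC}^0$ at growing precision (Merrill and Sabharwal, 2025; London and Kanade, 2025; Svete et al., 2026). These are the closest earlier results, and our converse borrows their use of padding tokens as gates. They do not restrict the model to smooth activations and small weights.

**Margins and sensitivity.** Hahn (2020) bounds the influence of one token on a Lipschitz transformer. At vanishing margin, such bounds do not distinguish Majority from Parity. Indeed, Chiang and Cholak (2022) compute Parity by passing small signals through ReLU units, an idea that our Theorem 3 extends. Hahn and Rofin (2024) connect high sensitivity to sharp minima. Polynomial threshold functions have been used to bound the sensitivity of one-layer transformers (Kozachinskiy, Steifer and Wałęga, 2026) and of sigmoid circuits (Li et al., 2026).

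**Sampling.** One softmax head is the expectation of a randomly chosen value, a view used by Xu et al. (2015). To carry expectations through nonlinear layers we use *Bernoulli factories* (Keane and O'Brien, 1994). Nacu and Peres (2005) showed that analytic functions have fast factories. Dughmi et al. (2017) showed how to sample from exponential weights given only coins for the scores. Our sampler solves their problem approximately, using one parallel round of hard attention and tolerating correlations between positions.

## 3 Methodology

Replacing a softmax head by the average of $k$ sampled values gives error about $1/\sqrt k$. For polylogarithmic $k$, this is far larger than the margin of Majority. The error also becomes a systematic bias when it passes through a nonlinearity.

We therefore represent each activation by a random sign whose *mean* is correct to high accuracy. Two constructions preserve this representation.

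**Analytic maps.** One batch of coins locates the argument roughly. Further independent batches estimate the terms of the Taylor series around that location. The bias falls exponentially in the number of batches.

**Softmax attention.** Rough estimates of the logits define a proposal distribution. Hard attention samples from it when Gumbel noise is added as a positional bias. The ratio of the true weight to the proposed weight is a bounded analytic function of the logit. The first construction therefore supplies a rejection test that corrects the proposal.

Once all random choices are fixed, the computation consists of hard attention and counts of a few bits.

## 4 Results

### 4.1 Theory

The first theorem requires neither padding nor a margin. A *symmetric gate* is a Boolean function of the number of its true inputs.

**Theorem 1 (Averaging).** *Let $f$ be the output of a smooth transformer of depth $L$ and scale $B$ on $n$ positions. There is $M=B^{O(1)}$ with the following property. For $0<\varepsilon\le1/2$, put $T=BL\log_2(n/\varepsilon)$. There is a distribution over functions $H:\Sigma^n\to\{\pm1\}$ such that*
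$$|f(x)-M\cdot\mathbb E\,H(x)|\le\varepsilon\qquad\text{for every }x .$$
*Every $H$ in its support is computed by both of the following.*

*(a) A hard-attention transformer with $L$ attention layers, the same masks, and $T^{O(L)}$ heads and bits per position.*

*(b) A circuit of depth $O(L)$ and size $(n|\Sigma|)^{O(1)}T^{O(L)}$, made of AND, OR and NOT gates and symmetric gates of fan-in $T^{O(1)}$.*

**Theorem 2 (Exact characterization).** *A task is solved with margin $n^{-O(1)}$ by a smooth polylog family if and only if it belongs to $\mathsf{MAJ}\circ\mathsf{AC}^0$.*

*More generally, fix $r\ge0$. A task is solved with margin $n^{-O(1)}$ by a polylog family that is smooth apart from at most $r$ sharp sublayers if and only if it belongs to $\mathsf V_r$.*

The transformers in the "if" direction are causal and have width $O(\log n)$. They use padding and absolute positional vectors, and they omit normalization.

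Smoothness cannot be dropped. Say that a continuous activation has a *kink* if, for some point $z_0$, integer $k\ge1$, number $c\ne0$ and polynomial $p$ of degree at most $k$,
$$\sigma(z_0+z)=p(z)+c\max(z,0)^k+O(|z|^{k+1})\qquad(z\to0).$$
ReLU, squared ReLU and ELU all have kinks.

**Theorem 3 (Kinks).** *For any activation with a kink, every task in $\mathsf{TC}^0$ is solved with margin $n^{-O(1)}$ by a polylog family using that activation.*

The next three corollaries transfer results about circuits and polynomials to smooth transformers.

**Corollary 4 (Unconditional hardness).** *No family of smooth transformers with constant depth, scale $n^{o(1)}$ and polynomial padding solves any of the following with margin $2^{-n^{o(1)}}$:*

1. *directed or undirected reachability, given as an edge list and a query pair;*
2. *membership in unbounded Dyck-$k$, for any $k\ge1$;*
3. *any regular language outside $\mathsf{AC}^0$, including Parity and the word problem of $S_5$.*

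For $y:\{\pm1\}^n\to\{\pm1\}$, let $\mathrm{as}(y)$ be the expected number of single-bit flips that change $y$ at a uniform input.

**Corollary 5 (Sensitivity).** *Consider a smooth transformer of depth $L$ and scale $B$, with $n'\ge n$ positions including padding. Suppose it computes $y$ with margin $\gamma\le1/2$ on all but a fraction $\eta$ of the inputs. Then $y$ agrees with the sign of a polynomial of degree*
$$D=(BL\log_2(n'/\gamma))^{O(L)}$$
*on all but a fraction $\eta+1/n$ of the inputs. Given the Gotsman–Linial bound in the preprint of OpenAI (2026), it follows that*
$$\mathrm{as}(y)\le 8D\sqrt n+2\eta n+2 .$$

For smooth polylog families with margin $n^{-O(1)}$, the bound is $\sqrt n\,\mathrm{polylog}\,n$. Majority shows that the exponent $1/2$ is optimal. No other result here depends on that preprint.

**Corollary 6 (Learning).** *Boolean functions computed with margin $n^{-O(1)}$ by smooth polylog families can be learned from uniform random examples, to any constant error, in time $2^{(\log n)^{O(1)}}$. The exponent depends on the depth and on the bounds for scale, padding and margin.*

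### 4.2 Predictions

The *one-vote theory* calls a task Easy if it lies in $\mathsf{MAJ}\circ\mathsf{AC}^0$, and Hard otherwise. Table 1 applies it to the 19 task rows of Altabaa et al. The Easy entries follow from their $\mathsf{AC}^0$ classifications and the definition of the class. The Hard entries follow from Corollary 4.

| Tasks (number of rows) | $\mathsf{AC}^0$ | One vote | $\mathsf{TC}^0$ | Learned in distribution |
|---|---|---|---|---|
| All/Any, Index, sparse functions, bounded Dyck, 1-hop (7) | Easy | Easy | Easy | yes |
| Majority (1) | Hard | Easy | Easy | yes |
| Index-All/Any, Index-Parity, addition, 2-hop, 3-hop, Edge Existence (6) | Easy | Easy | Easy | no |
| Parity, unbounded Dyck-1 and Dyck-2 (3) | Hard | Hard | Easy | no |
| Directed and undirected reachability (2) | Hard | Hard | Hard (conditional) | no |

*Table 1. The one-vote column is new. The other columns are taken from Altabaa et al. (2026).*

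All eight learned tasks are Easy, and none of the five Hard tasks was learned in distribution. Of the six expressivity theories in their comparison, only $\mathsf{TC}^0$ and MPC also permit all eight. Each of those makes just two Hard predictions, both conditional. Six of our Easy tasks were not learned, so total agreement is 13 of 19, below the 16 of C-RASP.

Their Dyck experiments use next-token prediction, whereas the table classifies membership. On valid Dyck-1 prefixes, the next-token task only asks whether the height is positive, which is one vote. This is consistent with the run in which they observed length generalization on unbounded Dyck-1.

## 5 Discussion

**What soft attention adds.** Under the hypotheses of Theorem 1, soft attention adds only an outer expectation to hard attention. Decisions made by the sign of an expectation cannot be composed freely. This lets one theory contain both retrieval and aggregation while excluding Parity.

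**When activations matter.** A rescaled GELU approximates ReLU, so the two are often treated as interchangeable. Theorems 2 and 3 and Corollary 4 show that they give different classes at polylogarithmic scale and inverse-polynomial margin.

**Limits of the theory.**

- The results are asymptotic and give no useful numerical bounds at lengths of a few hundred.
- A rounded implementation is covered when the exact model has the same signs with the stated margin. Constructions that exploit rounding itself are not covered.
- The general converse needs padding and task-dependent positional vectors.
- Corollary 6 does not say what gradient descent on a transformer will find.
- We do not settle whether unrestricted log-precision transformers without padding are weaker than uniform $\mathsf{TC}^0$.

## 6 Conclusion

Smooth softmax transformers of constant depth and polylogarithmic scale are, to high accuracy, rescaled averages of hard-attention transformers. With padding and inverse-polynomial margin, their expressive power is exactly $\mathsf{MAJ}\circ\mathsf{AC}^0$. This gives a theory of soft, content-dependent attention with matching upper and lower bounds, unconditional hardness results and a learning algorithm. The main remaining question is which part of this class gradient training reaches.

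## AI Use Disclosure

This paper was written by an AI system. No new experiments were run.

---

## Appendix A: A Normal Form

For a nonempty $I\subseteq[-1,1]$ and $\rho>0$, call $\varphi$ *$(I,\rho)$-admissible* if it is holomorphic on $\{z\in\mathbb C:\mathrm{dist}(z,I)<\rho\}$, is real at real points, and satisfies $|\varphi|\le1/2$ on that set. We write $\|\cdot\|_1$ for the sum of absolute entries of a vector or matrix.

**Definition A.1 (Smooth network).** A network of depth $L$, width $d$ and integer gain $\Lambda\ge2$ has states $h_i^\ell\in[-1,1]^{d+1}$, with constant coordinate $h^\ell_{i,0}=1$. The state $h_i^0$ is a function of $(i,x_i)$. Write $h=h^{\ell-1}$. Each other coordinate of layer $\ell$ follows one of two rules, whose data may depend on $(\ell,i,c)$.

**(F)** We have $h^\ell_{i,c}=\varphi(\langle w,h_i\rangle)$, where $\|w\|_1\le1$. The function $\varphi$ is $(I,1/\Lambda)$-admissible for a set $I$ containing every attained value of $\langle w,h_i\rangle$.

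**(A)** For a nonempty set $J$ of positions,
$$h^\ell_{i,c}=\sum_{j\in J}\pi_j\langle u_j,h_j\rangle,\qquad \pi_j\propto\exp\!\big(\Lambda\,h_i^\top A_jh_j+b_j\big),$$
where $\|u_j\|_1\le1$, $\|A_j\|_1\le1$, $b_j\in\mathbb R$ and $\sum_j\pi_j=1$.

The output is one coordinate of the last layer.

**Lemma A.2.** *The output of a smooth transformer of depth $L$ and scale $B$ is $M$ times the output of a smooth network of depth $O(L)$. The width, the gain and $M$ are all $B^{O(1)}$. Only $L$ layers use rule (A), and they use the transformer's masks.*

*Proof.* Express products using $st=((s+t)^2-(s-t)^2)/4$. Apart from attention, each block then consists of a constant number of parallel rounds of operations $g(a)$. Here $a$ is affine in earlier scalars at the same position. The function $g$ is the identity, squaring, $\sigma$, or $a\mapsto(a+\epsilon_{\rm LN})^{-1/2}$, and in the last case $a\ge0$.

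All scalars, and the sums of absolute coefficients of these affine forms, are at most some $B'=B^{O(1)}$. Within distance $1/(2B)$ of the attained values of $a$, each $g$ is holomorphic and bounded by some $B''=B^{O(1)}$. We may assume $B''\ge B'$.

Put $M=2B''$ and store every scalar $z$ as $z/M$. Then $a=W\langle w,h_i\rangle$ with $W=MB'$ and $\|w\|_1\le1$. The function $\varphi(t)=g(Wt)/M$ is admissible with radius $1/(2BW)$, so the operation follows rule (F). Copying a coordinate is the case where $g$ is the identity.

Apart from its additive bias, a logit is a bilinear form in $h_i,h_j$ whose coefficients have total magnitude $B^{O(1)}$. A value is a stored coordinate plus a constant of magnitude at most one. Halve the value, and undo the halving in the next affine form. Attention now follows rule (A) for a large enough $\Lambda=B^{O(1)}$. ∎

## Appendix B: Proof of the Averaging Theorem

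A *coin* is a $\{\pm1\}$-valued random variable. By Hoeffding's inequality, the average of $m$ independent coins deviates from its expectation by more than $t$ with probability at most $2e^{-mt^2/2}$.

### B.1 Coins for analytic functions

The following is a fixed-sample, approximate form of the principle of Nacu and Peres (2005).

**Lemma B.1.** *Let $0<\rho\le1$, let $\lambda\ge1$ be an integer, and put $N=\lambda\lceil128\lambda/\rho^2\rceil$. For every $(I,\rho)$-admissible $\varphi$ there is $G:\{0,\dots,N\}\to[-1,1]$ with the following property. If $p\in I$ and $S$ counts the $+1$s among $N$ independent coins of mean $p'$, then*
$$|\mathbb E\,G(S)-\varphi(p)|\le 12\cdot2^{-\lambda}/\rho+N|p'-p| .$$

*Proof.* **Construction.** Split the coins into $\lambda$ equal batches with averages $q_0,\dots,q_{\lambda-1}$. If $\mathrm{dist}(q_0,I)>\rho/8$, set $G_0=0$.

Otherwise, the closed disc of radius $\rho/2$ around $q_0$ lies in the domain of $\varphi$. By Cauchy's estimate, the Taylor coefficients $a_k$ at $q_0$ satisfy $|a_k|\le\frac12(2/\rho)^k$. Let $z_t$ be $q_t-q_0$ clipped to $[-\rho/4,\rho/4]$, and set
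$$G_0=\sum_{k=0}^{\lambda-1}a_k\prod_{t=1}^k z_t .$$
Then $|G_0|\le\frac12\sum_k2^{-k}\le1$. Let $G(s)$ be the average of $G_0$ over all sequences containing $s$ entries $+1$. By exchangeability, $\mathbb E\,G(S)=\mathbb E\,G_0$.

**Correctness.** First take $p'=p$. Each batch average differs from $p$ by more than $\rho/8$ with probability at most $\delta=2e^{-\lambda}$.

Condition on a value of $q_0$ within $\rho/8$ of $p$. The $z_t$ are then independent, with a common mean $\mu\in[-\rho/4,\rho/4]$. Clipping occurs with probability at most $\delta$ and changes a value by at most $2$. Hence $|q_0+\mu-p|\le2\delta$.

The conditional mean of $G_0$ is $\sum_{k<\lambda}a_k\mu^k$, which is within $2^{-\lambda}$ of $\varphi(q_0+\mu)$. Cauchy's estimate gives $|\varphi'|\le2/\rho$ within distance $\rho/4$ of $q_0$. So the conditional error is at most $2^{-\lambda}+4\delta/\rho$. The excluded values of $q_0$ add at most $3\delta/2$. The total is at most $12\cdot2^{-\lambda}/\rho$.

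For general $p'$, couple each coin to a coin of mean $p$. Some pair differs with probability at most $N|p'-p|/2$, and $G$ then changes by at most $2$. ∎

### B.2 Sampling one layer

Fix a smooth network. A *sample of layer $\ell$* is an array of signs $\xi_{i,c}$, with $\xi_{i,0}=1$, determined by $x$ and a random seed. The law of the seed does not depend on $x$. The sample has *bias at most $e$* if
$$|\mathbb E\,\xi_{i,c}-h^\ell_{i,c}(x)|\le e\qquad\text{for all }x,i,c .$$
Entries of one sample may be arbitrarily correlated. Independent samples use independent seeds.

For an integer $\lambda\ge1$, put
$$\rho=\frac1{5\Lambda},\qquad N=3200\Lambda^2\lambda^2,\qquad R=2N(\lambda+1)+1,\qquad \kappa=66\,n\Lambda\lambda\,(0.6)^\lambda .$$
With these values, the first error term in Lemma B.1 is $\delta_1=60\Lambda2^{-\lambda}$.

**Proposition B.2.** *From $R$ independent copies of a sample of layer $\ell-1$ with bias at most $e\le1/(20\Lambda)$, one can form a sample of layer $\ell$ with bias at most $Re+\kappa$.*

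*Proof.* All entries use the same $R$ samples, and all auxiliary random choices are independent. Since bias concerns only marginals, it suffices to treat one entry $(i,c)$.

**Coins for linear and bilinear forms.** Let $\|w\|_1\le1$. Draw a pair $(a,s)$ by putting mass $|w_a|$ on $(a,\mathrm{sgn}\,w_a)$ and splitting the remaining mass equally between $(0,1)$ and $(0,-1)$. The coin $s\,\xi_{i,a}$ has mean within $e$ of $\langle w,h_i\rangle$.

For a matrix with $\|A\|_1\le1$, draw $(a,a',s)$ in the same way and take independent samples $\xi,\xi'$. The coin $s\,\xi_{i,a}\xi'_{j,a'}$ has mean within $2e$ of $h_i^\top Ah_j$.

**Rule (F).** Use $N$ samples to form independent coins for $\langle w,h_i\rangle$. Output $+1$ with probability $(1+G(S))/2$, where $G$ comes from Lemma B.1. The bias is at most $\delta_1+Ne\le Re+\kappa$.

**Rule (A): construction.** Write $p_j=h_i^\top A_jh_j$.

1. *Estimate.* Use $N$ pairs of samples to form $N$ independent coins for each $p_j$, and let $q_j$ be their average. Different positions $j$ share these samples.
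2. *Propose.* Draw independent standard Gumbel variables $g_{t,j}$. For $t=1,\dots,\lambda$, set
$$j_t=\arg\max_{j\in J}\,(\Lambda q_j+b_j+g_{t,j}).$$
3. *Test.* For each $t$, use $N$ fresh pairs of samples to form $N$ coins for $p_{j_t}$. With $q=q_{j_t}$, apply Lemma B.1 to
$$I=[q-\rho,q+\rho]\cap[-1,1],\qquad \varphi(z)=\exp(\Lambda(z-q))-1 .$$
Accept trial $t$ with probability $(1+G(S))/2$.
4. *Output.* If $t$ is the first accepted trial, use the last sample to output a coin for $\langle u_{j_t},h_{j_t}\rangle$. If no trial is accepted, output $+1$.

The function in step 3 is admissible. On its domain $|\Lambda(z-q)|<2/5$, so $|\varphi|\le\exp(2/5)-1<1/2$.

**Rule (A): correctness.** We have $|\mathbb E q_j-p_j|\le2e\le\rho/2$. By Hoeffding's inequality and a union bound, $|q_j-p_j|\le\rho$ holds for all $j$ except with probability
$$2n\exp(-N\rho^2/8)=2n\exp(-16\lambda^2).$$
Condition on estimates for which it holds.

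The trials are now independent. By the Gumbel-max identity, each proposes $j$ with probability $\hat\pi_j\propto\exp(\Lambda q_j+b_j)$. The test coins are independent of the proposal. By Lemma B.1, a proposal $j$ is therefore accepted with probability within $(\delta_1+2Ne)/2$ of
$$\alpha_j=\tfrac12\exp(\Lambda(p_j-q_j))\in[0.4,\,0.62].$$

Suppose the acceptance probabilities were exactly $\alpha_j$. A trial would propose and accept $j$ with probability
$$\hat\pi_j\alpha_j\propto\exp(\Lambda p_j+b_j).$$
Given that some trial is accepted, the first accepted index would have law exactly $\pi$. All trials would fail with probability at most $(0.6)^\lambda$.

The actual trials can be coupled to these ideal trials so that they differ with probability at most $\lambda(\delta_1+2Ne)/2$. The final coin uses an independent sample and has bias at most $e$. Each exceptional event changes the mean by at most twice its probability. The total bias is thus at most
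$$e+\lambda(\delta_1+2Ne)+2(0.6)^\lambda+4n\exp(-16\lambda^2)\le Re+\kappa .\qquad∎$$

### B.3 Proof of Theorem 1

Apply Lemma A.2, and let $L'=O(L)$ be the depth of the network. Put $\varepsilon'=\varepsilon/M$.

**Accuracy.** Layer $0$ has a sample of bias zero, obtained by randomly rounding each coordinate. Iterating Proposition B.2 gives bias at most $\kappa R^{L'}$ at every layer, provided this number is at most $1/(20\Lambda)$.

Let $u=\log_2(n\Lambda L'/\varepsilon')$ and $\lambda=\lceil CL'u\rceil$. Since $R\le16000\Lambda^2\lambda^3$ and $\log_2\lambda=O(u+\log C)$,
$$\log_2\!\big(20\Lambda\kappa R^{L'}/\varepsilon'\big)\le-0.7\,CL'u+O\big(L'(u+\log C)\big).$$
This is negative for a large absolute constant $C$. Hence the bias is at most $\varepsilon'/(20\Lambda)$ at every layer. Moreover, $\lambda$, $N$ and $R$ are all $T^{O(1)}$.

Let $H$ be the output entry of the final sample, viewed as a function of $x$ with the seed fixed. Then $|f(x)-M\,\mathbb E H(x)|\le\varepsilon$ for all $x$.

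**Part (a).** The final sample uses $R^{L'-\ell}$ samples of layer $\ell$. At position $i$, store row $i$ of all of them, together with the index $i$. This takes $T^{O(L)}$ bits.

Rule (F) is local. In rule (A), the score $\Lambda q_j+b_j+g_{t,j}$ is a bilinear form in the strings at $i$ and $j$, plus a fixed bias. So each proposal is one hard-attention head with mask $J$. No proposal depends on a test, so all proposals fit in one layer. The tests and the output are functions of the local string and the retrieved strings. Merging consecutive local maps leaves $L$ attention layers.

**Part (b).** With the seed fixed, an entry of layer $0$ is an OR of literals. Each coin is a signed product of at most two earlier entries. For $N$ coins, each event "the count equals $s$" is a symmetric gate of fan-in $N$. Rule (F) is an OR of such events.

For rule (A), form the estimation coins, test coins and value coin for every $j\in J$.

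- Whether $j$ beats $j'$ in trial $t$ depends on two counts. It is therefore an OR of at most $(N+1)^2$ ANDs of count events.
- The event $j_t=j$ is an AND of these comparisons.
- Whether $j$ would pass test $t$ also depends on two counts.
- Selecting the first accepted trial and its value coin takes a constant number of further AND, OR and NOT levels.

Each entry costs constant depth and $(nT)^{O(1)}$ gates, and there are $nT^{O(L)}$ entries. ∎

## Appendix C: Proofs of the Characterizations

We use the following observation repeatedly.

**Lemma C.1.** *Suppose $H$ is a random $\{\pm1\}$-valued function and $y(x)\,\mathbb E H(x)\ge\theta>0$ for all $x$ in a set $X\subseteq\Sigma^n$. Then $y$ agrees on $X$ with the majority of $O(n\theta^{-2}\log|\Sigma|)$ functions from the support of $H$.*

*Proof.* The majority of $Q$ independent draws fails at a given $x\in X$ with probability at most $\exp(-Q\theta^2/2)$. Take a union bound over $X$. ∎

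### C.1 Theorem 2: from transformers to circuits

**The case $r=0$.** Let $\gamma\le1/2$ be the margin. Apply Theorem 1 with $\varepsilon=\gamma/2$, counting padding among the positions. Then $T=\mathrm{polylog}\,n$.

A symmetric gate on polylogarithmically many bits has polynomial-size, constant-depth circuits. To see this, add its inputs in a tree of fan-in $\lceil\sqrt{\log n}\rceil$. The tree has constant depth, and each node reads $O(\log n)$ bits, so each node has a polynomial-size truth table.

Thus every $H$ is an $\mathsf{AC}^0$ circuit, with common size and depth bounds. Lemma C.1 with $\theta=\gamma/(2M)$ finishes the proof.

**General $r$.** In Lemma A.2, each sharp sublayer contributes one layer with entries $\psi(\langle w,h_i\rangle)$. After clipping outside its attained range of values, $\psi$ maps $[-1,1]$ to $[-1,1]$ and is $K$-Lipschitz, with $K=n^{O(1)}$.

To sample such an entry, average $Q$ independent coins for $\langle w,h_i\rangle$ to get $q$. Output $+1$ with probability $(1+\psi(q))/2$. If the previous layer has bias at most $e$, the new bias is at most $K(e+Q^{-1/2})$. Together with Proposition B.2, this bounds the bias at every layer by
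$$(R+K)^{L'}\big(\kappa+KQ^{-1/2}\big).$$
Since $L'$ is constant, suitable $\lambda=O(\log n)$ and $Q=n^{O(1)}$ make this at most $\gamma/(40\Lambda M)$. That also ensures the hypothesis of Proposition B.2. The number of samples remains polynomial.

With the seed fixed, a sharp entry is a symmetric function of $Q$ coins. It is an OR of conditions "count $\ge s$ and not count $\ge s+1$". Each threshold is a majority gate with some constant inputs. The other entries need no majority gates, as in the case $r=0$. Hence each path in $H$ meets at most $r$ majority gates. Lemma C.1 places the task in $\mathsf V_r$. ∎

### C.2 Theorem 2: from circuits to transformers

**Preparing the circuit.** Give every majority gate odd fan-in by adding constants. Unfold the circuit into a formula, which has polynomial size because the depth is constant. Push negations to the leaves, and replace each negated literal by an OR of literals.

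Insert gates of fan-in one so that the formula has a constant number $D$ of levels, each with one gate type. Group majority gates by the largest number of majority gates on a path below them. This leaves at most $r+1$ majority levels, the last being the root.

**Layout.** After the input, place two padding positions and then one position per node, in level order. The first padding position acts as an extra input holding a known symbol, so constants are also literals. The second is a default position. Let $P=n^{O(1)}$ be the total number of positions.

Choose distinct codes $c_j\in\{\pm1\}^m$ for positions and $e_a\in\{\pm1\}^m$ for symbols, with $2\le m=O(\log n)$. Positional vectors supply all input-independent data below. Each layer has one causal head and writes to a fresh coordinate. Choose $\beta=O(\log n)$ with
$$2P(D+1)e^{-\beta}\le\frac1{4P}.$$

**Leaves.** Input position $t$ has key $(c_t,e_{x_t})$ and value $+1$. The leaf $[x_t=a]$ has query $2\beta(c_t,e_a)$. A matching input position has logit $4\beta m$, and every other input position has logit at most $4\beta m-4\beta$.

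One extra key coordinate gives the default position logit $4\beta m-2\beta$. Its value is $-1$. Nodes have zero keys and values.

The top logit exceeds all others by at least $2\beta$. Every leaf therefore receives its truth value in $\{\pm1\}$ with error at most $2Pe^{-\beta}$.

**Gates.** Let $v_j\in[-1,1]$ be the coordinate written for the previous level, and use it as the value. Let $k_j$ be the code of the parent of $j$, or zero if $j$ has no parent. Use the logit
$$2\beta\langle c_i,k_j\rangle+s\beta v_j,$$
with $s=1$ on an OR level, $s=-1$ on an AND level and $s=0$ on a majority level.

Each child of $i$ beats each non-child by at least $2\beta$. Suppose the children have error at most $1/4$.

- On an OR level, a true child beats a false child by at least $\beta$.
- On an AND level, a false child beats a true child by at least $\beta$.
- On a majority level, all children have equal weight.

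So the head computes the OR, the AND or the average of the children's truth values, adding at most $2Pe^{-\beta}$ to the error. By the choice of $\beta$, the accumulated error never exceeds $1/(4P)$. The outputs at all positions remain in $[-1,1]$.

**Majority levels.** An average of an odd number of signs, at most $P$ of them, has magnitude at least $1/P$. The computed average therefore has the right sign and magnitude at least $1/(2P)$.

At the root, output this average. At each other majority level, apply a sharp sublayer with activation $\max(-1,\min(1,2Pz))$, which recovers the truth value exactly. All remaining feed-forward weights are zero. The width is $O(\log n)$, the scale is polylogarithmic and the margin is at least $1/(2P)$. ∎

### C.3 Proof of Theorem 3

Write the $\mathsf{TC}^0$ circuit as a levelled formula of majority gates with odd fan-in. Use the layout, leaves and averaging heads of Section C.2. We maintain that a node at level $\ell$ with truth value $g\in\{\pm1\}$ stores $\delta_\ell(g+\zeta)$, where $|\zeta|\le1/(4P)$ and $\delta_\ell=n^{-O(1)}$. Initially $\delta_0=1$. Stored values at all other positions will be bounded by constants.

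At a node of the next level, with truth value $g$, the averaging head returns a number $z=\delta_\ell a$. For a large enough $\beta=O(\log n)$, we have $ga\ge1/(2P)$ and $|a|\le2$. Put $u=2kPa$, so that $gu\ge k$ and $|u|\le4kP$.

For $0<\tau\le\delta_\ell/(2kP)$, the number $\tau u$ is $z$ times a weight of magnitude at most one. A feed-forward sublayer with bounded weights can therefore compute
$$\Delta=\sum_{j=0}^k(-1)^{k-j}\binom kj\,\sigma(z_0+\tau u+\tau j).$$
The $k$th forward difference of $\max(u,0)^k$ is $k!$ for $u\ge0$, and is $0$ for $u\le-k$. If $p_k$ is the coefficient of $z^k$ in $p$, then for small $\tau P$,
$$\Delta=k!\,\tau^k\Big(p_k+c\,\frac{1+g}2\Big)+O\big((\tau P)^{k+1}\big).$$
The sublayer writes
$$\frac{2}{c\,k!}\big(\Delta-k!\,\tau^kp_k\big)-\tau^k=\tau^k\big(g+O(\tau P^{k+1})\big).$$

A sufficiently small $\tau=n^{-O(1)}$ restores the invariant, with $\delta_{\ell+1}=\tau^k$. Values at other positions stay bounded because $\sigma$ is continuous and the weights are bounded. None of these bounds depends on $\beta$, so $\beta$ can be chosen last. After a constant number of levels, the margin is still $n^{-O(1)}$. ∎

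## Appendix D: Proofs of the Corollaries

### D.1 Hard tasks

We use the theorem of Barrington and Straubing (1994). For fixed $q\ge2$, constant-depth circuits of size $2^{m^{o(1)}}$, with AND, OR and NOT gates and $m^{o(1)}$ majority gates, cannot decide whether the sum of $m$ bits is divisible by $q$.

Under the hypotheses of Corollary 4, apply Theorem 1 with $\varepsilon$ equal to half the margin. Then $T=n^{o(1)}$. Expand each symmetric gate by its truth table and apply Lemma C.1. The task now has constant-depth circuits of size $2^{n^{o(1)}}$ with one majority gate.

It remains to reduce divisibility to a constant number of task instances, each of polynomial length, in which every token depends on at most two bits. Let $z\in\{0,1\}^m$, and write $|z|$ for its sum.

**Reachability.** Take vertices $(i,b)$ for $0\le i\le m$ and $b\in\{0,1\}$. Add the edges $(i-1,b)\to(i,b\oplus z_i)$. The graph consists of two disjoint paths. With or without directions, $(0,0)$ reaches $(m,0)$ exactly when $|z|$ is even.

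**Dyck.** The sum $|z|$ is even exactly when $P_t(z)=(|z|-t)^2-1$ is nonnegative for every odd $t$ with $1\le t\le m$. Write
$$P_t=\sum_a\mu_a-\sum_b\nu_b,$$
using $O(m^2)$ monomials of degree at most two, with repetitions and with the constant $1$ allowed.

For a bit $v$, let $U(v)$ be `((` if $v=1$ and `()` otherwise. Let $C(v)$ be `))` if $v=1$ and `()` otherwise. Form the word
$$\prod_aU(\mu_a)\;\prod_bC(\nu_b)\;\prod_bU(\nu_b)\;\prod_aC(\mu_a).$$
Its final height is zero, and its minimum height is $\min(0,2P_t(z))$. The concatenation of these words over all odd $t$ is therefore balanced exactly when $|z|$ is even. Only one bracket type is used.

**Regular languages.** Barrington et al. (1992) show that if a regular language is outside $\mathsf{AC}^0$, then the syntactic image of some $\Sigma^t$ contains a nontrivial group. Choose words of length $t$ mapping to the identity of that group and to an element $g$ of order $q>1$. Substitute them for the bits $0$ and $1$ of $z$.

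The resulting word has syntactic image $g^{|z|}$. This image is determined by finitely many membership tests with fixed left and right contexts. A Boolean combination of these tests decides whether $q$ divides $|z|$.

Each of the three reductions contradicts the theorem of Barrington and Straubing. ∎

### D.2 Sensitivity

Apply Theorem 1 with $\varepsilon=\gamma/2$, followed by Lemma C.1. We obtain $Q=O(nM^2/\gamma^2)$ functions whose sum has sign $y$ wherever the margin holds. After expanding symmetric gates, each is an AND/OR/NOT circuit of depth $O(L)$ and size $2^{T^{O(1)}}$.

Aspnes et al. (1994) show that such a circuit, of depth $d$ and size $S$, equals a real polynomial of degree $(O(\log(S/\zeta)\log S))^d$ on all but a fraction $\zeta$ of the inputs. Take $\zeta=1/(nQ)$ and add the $Q$ polynomials. The sum has degree $T^{O(L)}$, and its sign agrees with $y$ on all but a fraction $\eta+1/n$ of the inputs. This proves the first claim.

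OpenAI (2026) states that the sign of a polynomial of degree at most $D$, for $1\le D\le n$, has average sensitivity at most $8D\sqrt n$. For $D>n$ this bound is trivial. Changing a function on a fraction $\theta$ of the inputs changes its average sensitivity by at most $2\theta n$. Taking $\theta=\eta+1/n$ gives the second claim. ∎

### D.3 Learning

By Theorem 2, the target has a polynomial-size, constant-depth circuit with one majority gate. Jackson, Klivans and Servedio (2002) show that polynomial-size, constant-depth circuits with polylogarithmically many majority gates can be learned from uniform random examples in quasi-polynomial time. Their algorithm gives Corollary 6. ∎
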